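# Every Ellipsoid Counts: Exponential Separations for Ellipsoidal Relaxations of the Stable Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giandomenico, Letchford, Rossi and Smriglio solve the stable set problem by branch-and-cut, using cuts from a single Fujie–Tamura ellipsoid that attains the Lovász theta bound. We show that each additional ellipsoid of this family can give an exponential saving. For all large $s$ and all $0\le k\le 2^s$, we construct a graph with at most $s^{25}$ vertices that is solved with $k+1$ ellipsoids and at most $4k+1$ nodes. With any $k$ ellipsoids, more than $2^s$ nodes and cuts are needed. This holds even if one allows all clique inequalities, all 0-1 cuts derived from at most $s$ rows, and branching on split disjunctions of $\ell_1$-norm at most $2^s$. We also give graphs on which one non-optimal ellipsoid is exponentially better, in the same model, than all optimal ellipsoids together.

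**Keywords:** stable set problem, semidefinite programming, branch-and-cut, lower bounds.

## 1 Introduction

A set of vertices of a graph $G$ is *stable* if it contains no edge. The *stable set problem* (SSP) is to find the largest size $\alpha(G)$ of such a set. The theta number $\theta(G)$ is often a good upper bound on $\alpha(G)$, but computing it requires a semidefinite program (SDP), which is expensive to solve at every node of a search tree.

Giandomenico *et al.* [8] avoid this expense by solving one SDP at the root. Its dual solution defines an *optimal ellipsoid*, which contains the stable set polytope and yields the bound $\theta(G)$. Rounded tangent inequalities of this ellipsoid are then used, together with clique inequalities, in a branch-and-cut algorithm. Their concluding remarks suggest using a different ellipsoid, using several, or recomputing the ellipsoid after branching.

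None of these changes can improve the continuous bound at the root, since the intersection of all the ellipsoids still gives $\theta(G)$. We show that each can nevertheless save an exponential amount of work.

Our main result is a strict hierarchy. For every $k\ge0$, there are arbitrarily large graphs on which $k+1$ ellipsoids give a search tree with at most $4k+1$ nodes, whereas any $k$ ellipsoids require more than $2^{n^{1/25}}$ nodes and cuts, where $n$ is the number of vertices. The number $k$ may itself be exponential in a power of $n$. The small tree uses only variable branching, clique inequalities and one cut per ellipsoid. The lower bound also permits Chvátal–Gomory, split and multi-row cuts, and general branching with bounded coefficients, all in the original variables. A second result shows that the optimal ellipsoid can be the wrong one to use.

Section 2 reviews earlier work. Section 3 defines the model and states the results. Section 4 develops the lower bound, Section 5 applies it, and Section 6 discusses its limits.

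## 2 Literature Review

Throughout, $e$ is the all-ones vector and $[q]=\{1,\dots,q\}$. Vertex sets are identified with their incidence vectors, and $\mathrm{STAB}(G)$ is the convex hull of the stable sets.

### 2.1 The theta body and ellipsoids

A point $x$ lies in the *theta body* $\mathrm{TH}(G)$ if there are a unit vector $w_0$ and vectors $w_u$ such that $w_0\cdot w_u=\|w_u\|^2=x_u$ for every vertex $u$, and $w_u\cdot w_{u'}=0$ for every edge $uu'$. This body contains $\mathrm{STAB}(G)$ and satisfies all clique inequalities. The maximum of $e\cdot x$ over it is $\theta(G)$ [12].

Call a symmetric matrix $A$ *admissible* if it is positive semidefinite and $A_{uu'}=0$ for all distinct non-adjacent $u,u'$. Put
$$\|x\|_A^2=x^TAx,\qquad f_A(x)=\|x\|_A^2-\sum_u A_{uu}x_u,\qquad E(A)=\{x: f_A(x)\le0\}.$$
As in [8], an *ellipsoid* always means a set of this form, bounded or not.

**Theorem 1 (Fujie & Tamura [6]; Giandomenico *et al.* [8])** *The intersection of all ellipsoids is $\mathrm{TH}(G)$. The minimum over admissible $A$ of*
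$$\sup_x\,\{e\cdot x-f_A(x)\}\tag{1}$$
*is attained and equals $\theta(G)$.*

If $A$ is a minimiser, then $E(A)$ is called *optimal*, and it satisfies $e\cdot x\le\theta(G)$. An ellipsoid of an induced subgraph becomes one of $G$ when its matrix is padded with zeroes. A *Kelley cut* of an ellipsoid is any linear inequality valid for it.

### 2.2 Lower bounds for branch-and-cut

Pudlák [14] proved an exponential lower bound for Chvátal–Gomory proofs. Dash [3] extended it to classes of branch-and-cut proofs, and Fleming *et al.* [5] and Gläser & Pfetsch [9] treated general branching. Basu *et al.* [2] compare branching with cutting on stable set instances. Semi-algebraic proofs are known to be exponentially shorter than cutting-plane proofs on some formulas [11], while Sheshadri [16] gives exponential lower bounds for Lovász–Schrijver refutations with squares.

These results fix the kinds of inference that are allowed. To our knowledge, none distinguishes between $k$ and $k+1$ convex quadratic constraints that the algorithm may choose freely.

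### 2.3 Lifting and spread families

We use the lifting method of Garg *et al.* [7], as simplified in [4, 13]. The closest earlier work is that of Göös *et al.* [10], who lifted inconsistent linear systems to separate monotone span programs from monotone circuits. Our graph $H$, and hence the case $k=0$, adapts their idea. Lemmas 4 and 5 are versions of the full range and triangle lemmas of [7, 13]. The new ingredients are a criterion for an ellipsoid to be useless (Subsection 4.3) and a construction in which each ellipsoid escapes this criterion on at most one subproblem (Subsection 5.1).

We need the following form of the robust sunflower lemma.

**Theorem 2 (Alweiss *et al.* [1]; Rao [15]; see [13])** *There is a constant $C$ with the following property. Let $m\ge2$, $0<\epsilon\le1/2$ and $\kappa\ge C\ln(m/\epsilon)$. Let $\mathcal F$ be a non-empty family of sets of size at most $m$, such that every set $T$ is contained in at most a fraction $\kappa^{-|T|}$ of its members. Then a uniformly random subset of the ground set contains a member of $\mathcal F$ with probability at least $1-\epsilon$.*

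## 3 On Branch-and-Cut with Ellipsoids

### 3.1 The model

An inequality is *$s$-local* if it is valid for $\mathrm{STAB}(G)$ and its support induces a subgraph with stability number at most $s$. Examples are the variable bounds, all clique inequalities, and all valid inequalities on at most $s$ vertices.

**Definition 1** *Let $\mathcal E$ be a family of ellipsoids. An $(\mathcal E,s)$-proof is a rooted binary tree with a sequence of linear cuts at each node. After its cuts, each internal node branches on*
$$\pi\cdot x\le\pi_0\quad\text{or}\quad\pi\cdot x\ge\pi_0+1,$$
*where $(\pi,\pi_0)$ is integral and $\|\pi\|_1\le2^s$. The cuts and branching inequalities occurring earlier on the path from the root are called available. Each cut must be of one of two types:*

- **(C1)** *It holds at every real point that lies in all members of $\mathcal E$ and satisfies all $s$-local and all available inequalities.*
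- **(C2)** *It is implied, over 0-1 points, by some set of at most $s$ available inequalities.*

*Every leaf must contain the cut $e\cdot x\le\alpha(G)$. The size of the proof is its total number of nodes and cuts.*

The coefficients of cuts are unrestricted, and cuts may be reused freely. Type (C1) includes Kelley cuts and the bound obtained from the convex relaxation at a node. A Chvátal–Gomory cut follows by (C2) from one cut of type (C1), and a split cut of the current linear relaxation follows from two. Thus the algorithm of [8] is covered, with $|\mathcal E|=1$. Ellipsoids computed for the subgraphs at other nodes simply count as further members of $\mathcal E$.

### 3.2 Main results

**Theorem 3** *For every sufficiently large integer $s$ and every integer $0\le k\le2^s$, there is a graph $G$ with at most $s^{25}$ vertices such that:*

**(a)** *There are $k+1$ Kelley cuts and a variable-branching tree with at most $4k+1$ nodes, such that these cuts and the clique and non-negativity inequalities give a bound below $\alpha(G)+1$ at every leaf. Recomputing an optimal ellipsoid at each leaf also gives such a bound.*

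**(b)** *For every family $\mathcal E$ of at most $k$ ellipsoids, every $(\mathcal E,s)$-proof has size greater than $2^s$.*

For $k=0$, the optimal ellipsoid solves at the root an instance that is exponentially hard without ellipsoids. For $k=1$, the tree in (a) has three nodes, yet no single ellipsoid admits a small proof.

**Theorem 4** *For every sufficiently large integer $s$, there is a graph $G$ with at most $s^{41}$ vertices such that:*

**(a)** *One Kelley cut and the 5-hole inequalities give a bound below $\alpha(G)+1$.*

**(b)** *If $\mathcal E$ is the family of all optimal ellipsoids of $G$, then every $(\mathcal E,s)$-proof has size greater than $2^s$.*

### 3.3 Removing the branching

From now on $s$ is sufficiently large, and $r=2s^2$. An *$\mathcal E$-derivation* is a sequence of linear inequalities, called *lines*. Each line either is an *axiom*, meaning an $s$-local inequality or a Kelley cut of a member of $\mathcal E$, or is implied over 0-1 points by at most $r$ earlier lines. The following lemma adapts the simulation in [5].

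**Lemma 1** *Suppose that $G$ has an edge and $n\le s^{41}$ vertices. If there is an $(\mathcal E,s)$-proof of size at most $2^s$, then $e\cdot x\le\alpha(G)$ has an $\mathcal E$-derivation with at most $2^{r-2}$ lines.*

**Proof.** Consider a cut $c\cdot x\le d$ of type (C1). Choose $\epsilon>0$ such that every violating 0-1 point lies in the compact convex set
$$D=\{x\in[0,1]^n:c\cdot x\ge d+\epsilon\}.$$
No point of $D$ satisfies all axioms and available inequalities. By compactness and Helly's theorem, at most $n+1$ of them already exclude $D$. By Farkas' lemma, so does one non-negative combination of these. The cut can therefore be replaced by at most $2n+2$ axioms and cuts of type (C2). After these replacements, the tree has size at most $2^{2s}$ and at most $2^s$ leaves.

We may assume that both sides of each disjunction contain 0-1 points. Otherwise, one branch can be deleted and the other branching inequality added by (C2).

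Let $\phi$ be an affine function with integer coefficients for which $\phi\ge0$ has been derived. Let $Z(\phi)$ be the set of its 0-1 zeroes. Call an inequality *established for $\phi$* if some derived line implies it on $Z(\phi)$. If $c\cdot x\le d$ follows on $Z(\phi)$ from at most $s$ established inequalities, then one more line establishes it. Indeed, for large $B$, the line $c\cdot x\le d+B\phi(x)$ follows from $\phi\ge0$ and the corresponding lines.

Let the subtree at a node $u$ have size $S_u$ and $\lambda_u$ leaves. We claim the following. *If the inequalities available on entering $u$ are established for $\phi$, and $e\cdot x>\alpha(G)$ throughout $Z(\phi)$, then $\phi\ge1$ can be derived in at most $S_u\lambda_u^{s+1}$ further lines.*

First establish the cuts of $u$, with one line each. If $u$ is a leaf, one more line gives $\phi\ge1$. Otherwise, let the children be $u'$ and $u''$, with $\lambda_{u'}\le\lambda_u/2$. Changing signs if necessary, let $u'$ correspond to $\pi\cdot x\le\pi_0$.

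Let $t$ run from the minimum of $\pi\cdot x$ on the cube up to $\pi_0$. Given that $\pi\cdot x\ge t$ is established for $\phi$, derive
$$\phi':=B\phi+\pi\cdot x-t\ge0,$$
with $B$ an integer so large that $Z(\phi')=Z(\phi)\cap\{\pi\cdot x=t\}$. By induction, applied to $u'$ and $\phi'$, we derive $\phi'\ge1$. This establishes $\pi\cdot x\ge t+1$ for $\phi$.

After at most $2^s$ rounds, we can apply induction to $u''$ and $\phi$. Apart from the cuts of $u$, the number of lines used is at most
$$2^{s+1}S_{u'}\lambda_{u'}^{s+1}+S_{u''}\lambda_{u''}^{s+1}\le(S_{u'}+S_{u''})\lambda_u^{s+1}.$$
This proves the claim.

Now start from $e\cdot x\le n$, and apply the claim at the root with $\phi=t-e\cdot x$ for $t=n,\dots,\alpha(G)+1$. The total length is at most $1+n2^{2s+s(s+1)}\le2^{r-2}$. $\square$

## 4 A Graph That Needs an Ellipsoid

We construct a graph $H$ that one ellipsoid solves. We then show that an ellipsoid cannot help with $H$ if it puts too much weight on unrelated parts of a larger graph. Set
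$$\kappa=\lceil r\ln^2r\rceil,\qquad q=2\kappa,\qquad h=17q^4,\qquad p=40h,\qquad M=p(p+1)/2.$$

### 4.1 An inconsistent system

Take a grid with $p+1$ rows and $p$ columns. Call its points *sites* and its edges *links*. Let $J$ be the set of links, let $m=|J|$, and let $\delta(v)$ be the set of links at site $v$. A site $(i,j)$ is *even* if $i+j$ is even, and *odd* otherwise. There are $M\ge800h^2$ even sites, and no two of them share a link.

Each link carries a binary variable. We write $z^{\to}_{ij}$ for the link from $(i,j)$ to $(i,j+1)$, and $z^{\downarrow}_{ij}$ for the link from $(i,j)$ to $(i+1,j)$. On the boundary, define the constants $z^\to_{i0}=z^\downarrow_{0j}=0$ and $z^\to_{ip}=z^\downarrow_{p+1,j}=1$. Site $v=(i,j)$ has the equation
$$L_v(z):=(z^\to_{ij}-z^\to_{i,j-1})-(z^\downarrow_{ij}-z^\downarrow_{i-1,j})=0.$$
This is a form of the pigeonhole principle. It has no real solution, because $\sum_vL_v\equiv(p+1)-p=1$.

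Matching row $i$ with column $j$ *induces* the values $z^\to_{ij'}=\mathbf 1[j'\ge j]$ along that row and $z^\downarrow_{i'j}=\mathbf 1[i'\ge i]$ along that column. An assignment $\zeta\in\{0,1\}^I$, where $I\subseteq J$, is *live* if some partial matching of rows with columns induces all its values. Restrictions of live assignments are live.

**Lemma 2** *Let $\zeta$ be live on $I$, with $|I|\le r$.*

**(i)** *For any $I'\subseteq J$ with $|I'|\le r^2$, it has a live extension to $I\cup I'$.*

**(ii)** *For all but at most $rp$ sites $v$, it extends to a full assignment that violates only the equation at $v$.*

**Proof.** Some matching with at most $r$ pairs induces $\zeta$. Since $r+r^2<p$, we can extend it to cover the row of each horizontal link of $I'$ and the column of each vertical one. This gives (i).

For (ii), let $v=(i,j)$ lie in a row not covered by the original matching. Extend that matching to a bijection between the other $p$ rows and the columns, and put $z^\to_{ij'}=\mathbf 1[j'\ge j]$ in row $i$. $\square$

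### 4.2 The graph $H$

We encode each variable by a pointer into a table. For $a\in[q]^J$ and $y\in\{0,1\}^{J\times[q]}$, define $g(a,y)\in\{0,1\}^J$ by $g(a,y)_\ell=y(\ell,a_\ell)$.

For each site $v$, the graph $H$ has a *block* $H_v$, which consists of the following *cells*:

- one pointer cell, with a vertex $(v,b)$ for each $b\in[q]^{\delta(v)}$. This vertex asserts that $a_\ell=b_\ell$ for $\ell\in\delta(v)$;
- for each $b\in[q]^{\delta(v)}$, a table cell, with a vertex $(v,b,\eta)$ for each $\eta\in\{0,1\}^{\delta(v)}$. This vertex asserts that $y(\ell,b_\ell)=\eta_\ell$ for $\ell\in\delta(v)$, and asserts nothing about $a$.

Two vertices are adjacent if their assertions conflict. In addition, a *check edge* joins $(v,b)$ to $(v,b,\eta)$ whenever $L_v(\eta)\ne0$.

Each cell is a clique, and each block has at most $h$ vertices. Edges between different blocks occur only for neighbouring sites. Let $N$ be the number of cells.

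The vertices whose assertions hold for $(a,y)$ form a set $T(a,y)$ with one vertex in each cell. It contains one check edge for each equation violated by $g(a,y)$, and no other edge.

**Lemma 3** *We have $\alpha(H)=N-1$ and $\theta(H)<N$.*

**Proof.** By Lemma 2(ii), some $T(a,y)$ contains exactly one edge, so $\alpha(H)\ge N-1$.

Suppose that $x\in\mathrm{TH}(H)$ has $e\cdot x\ge N$, and take vectors as in Subsection 2.1. Every cell $Q$ has $\sum_{u\in Q}x_u=1$. Hence $\|w_0-\sum_{u\in Q}w_u\|^2=0$.

Suppose that the vertices of two cells are labelled so that differently labelled vertices are adjacent. Let $U$ and $U'$ be the sums of the vectors with a given label in the two cells. Then $U\cdot U'=U\cdot w_0=\|U\|^2$, and likewise $U\cdot U'=\|U'\|^2$. So $U=U'$.

It follows that, for $\ell\in J$ and $i\in[q]$, the vectors
$$P_{\ell i}=\sum_{b:\,b_\ell=i}w_{(v,b)},\qquad R_{\ell i}=\sum_{\eta:\,\eta_\ell=1}w_{(v,b,\eta)}$$
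do not depend on the choice of the endpoint $v$ of $\ell$. Nor does the second depend on the choice of $b$ with $b_\ell=i$.

Put $\tilde z_\ell=\sum_iP_{\ell i}\cdot R_{\ell i}$. For a fixed site $v$, the numbers $\rho_{b\eta}=w_{(v,b)}\cdot w_{(v,b,\eta)}$ sum to 1 and satisfy $\sum_{b,\eta}\rho_{b\eta}\eta_\ell=\tilde z_\ell$ for $\ell\in\delta(v)$. Since $L_v$ is affine,
$$L_v(\tilde z)=\sum_{b,\eta}\rho_{b\eta}L_v(\eta).$$
Every term vanishes, because of the check edges. Thus $\tilde z$ solves the inconsistent system, a contradiction. $\square$

### 4.3 Diluted ellipsoids

A *frame* in a graph $G$ consists of an induced copy of $H$, together with vertex sets $W_i$ and families $\mathcal S_i$, such that:

- the copy of $H$ and the sets $W_i$ are pairwise disjoint, with no edges between them;
- each $\mathcal S_i$ consists of between 1 and $h$ stable subsets of $W_i$, all of the same size $n_i$.

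The *value* of the frame is $K=N+\sum_in_i$.

**Definition 2** *An ellipsoid $E(A)$ is diluted for a frame if there are numbers $\Lambda,\gamma\ge0$ and $t\ge16h^2$, with $t\gamma\ge16h^2\Lambda$, such that:*

- **(D1)** *for more than $rp$ sites $v$, every check edge $uu'$ of $H_v$ has $A_{uu'}\le\Lambda$;*
- **(D2)** *at least $t$ of the families $\mathcal S_i$ have two members $S,S'$ with $\|S-S'\|_A^2\ge\gamma$.*

Condition (D1) says that there are many sites where violating an edge costs little. Condition (D2) says that averaging over the families $\mathcal S_i$ recovers this cost.

**Proposition 1** *Suppose that all members of $\mathcal E$ are diluted for one frame of value $K$. Then every $\mathcal E$-derivation of $e\cdot x\le K-1$ has more than $2^{r-2}$ lines.*

### 4.4 Proof of Proposition 1

Let $\Omega=\prod_i\mathcal S_i$, $\mathcal X=[q]^J$ and $\mathcal Y=\{0,1\}^{J\times[q]}\times\Omega$. We write $\nu$ for the uniform probability measure on each space considered. Identify a pair $(a,(y,\omega))\in\mathcal X\times\mathcal Y$ with the *test point*
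$$T(a,y)\cup\bigcup_i\omega_i.$$
Every test point has $K$ vertices. Put $\tau=2^{-r}(2qm+1)^{-r}$. Since $\ln(1/\tau)=O(r\ln r)$, we have
$$\kappa\ge C\ln(4m/\tau),\qquad \ln(6/\tau)\le h/4.\tag{2}$$

A non-empty set $X\subseteq\mathcal X$ is *spread with core $(I,a^0)$* if $|I|\le r$, all its members have $a_I=a^0$, and
$$\Pr_{a\in X}[a_{I'}=b]\le\kappa^{-|I'|}\qquad(I'\subseteq J\setminus I,\ b\in[q]^{I'}).$$
A set $X\times Y$ is a *$\zeta$-rectangle*, where $\zeta\in\{0,1\}^I$, if $X$ is spread with some core $(I,a^0)$, if $\nu(Y)\ge\tau$, and if $y(\ell,a^0_\ell)=\zeta_\ell$ for all $\ell\in I$ and $(y,\omega)\in Y$. The rectangle is *live* if $\zeta$ is live.

**Lemma 4** *Let $X$ be spread with core $(I,a^0)$, and let $Y'$ be a set of tables with $\nu(Y')\ge\tau/2$. Then there is an $a\in X$ such that $g(a,y)$, for $y\in Y'$, takes every possible value on $J\setminus I$.*

**Proof.** Otherwise each $a\in X$ misses some value $z^a$, and the formula
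$$\bigvee_{a\in X}\ \bigwedge_{\ell\notin I}\big(y(\ell,a_\ell)=z^a_\ell\big)$$
is false throughout $Y'$.

Making all occurrences of one variable positive cannot increase the probability that such a formula is true. To see this, fix the other variables. If a term not involving the variable is true, nothing changes. If not, the new formula is true for at most one value of the variable, and only when the old one was true for at least one.

Hence the formula with all literals positive is false with probability at least $\tau/2$. By (2), this contradicts Theorem 2, applied to the sets $\{(\ell,a_\ell):\ell\notin I\}$ with $\epsilon=\tau/4$. $\square$

**Lemma 5** *Fix a linear inequality and a set $X_0\times Y_0$ of test points. One can delete measure at most $2^{-r}$ from each factor, leaving $X_1\times Y_1$, and assign to each $a\in X_1$ a set $I(a)$ of at most $r$ links, so that the following holds. If $(a,(y,\omega))\in X_1\times Y_1$ violates the inequality, then $X_0\times Y_0$ contains a $g(a,y)_{I(a)}$-rectangle all of whose points violate it.*

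**Proof.** At a test point, violation has the form $F(a)+F'(y,\omega)>d$.

Keep $a\in X_0$ if $\{a'\in X_0:F(a')\ge F(a)\}$ contains a spread set with a core of the form $(I,a_I)$. In that case, fix one such set $X(a)$ and put $I(a)=I$.

Suppose that the set $D$ of the other members of $X_0$ has $\nu(D)\ge2^{-r}$. Choose $(I,a^0)$ to maximise
$$\kappa^{|I|}\,\nu\{a\in D:a_I=a^0\}.$$
The maximum is at least $2^{-r}$ and at most $(\kappa/q)^{|I|}=2^{-|I|}$, so $|I|\le r$. By maximality, $\{a\in D:a_I=a^0\}$ is spread. A member of this set that minimises $F$ would then have been kept, a contradiction.

There are at most $(2qm+1)^r$ triples $(I,a^0,\zeta)$ with $|I|\le r$. For each, consider the members of $Y_0$ with $y(\ell,a^0_\ell)=\zeta_\ell$ for all $\ell\in I$. Delete such a member if those with at least its value of $F'$ have measure less than $\tau$. All these tests are made in $Y_0$. Each triple removes measure less than $\tau$, as one sees by considering a deleted member that minimises $F'$. The total is at most $2^{-r}$.

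Given a surviving violator, take $X(a)$ as the first factor. As the second, take the members of $Y_0$ that belong to the triple $(I(a),a_{I(a)},g(a,y)_{I(a)})$ and have $F'$-value at least $F'(y,\omega)$. $\square$

The next lemma is the only one in this subsection that involves ellipsoids.

**Lemma 6** *Every live rectangle contains a point satisfying any given $s$-local inequality. Its convex hull meets every diluted ellipsoid.*

**Proof.** Let $X\times Y$ be a live $\zeta$-rectangle. Let $\Omega'$ be the set of $\omega$ for which $\{y:(y,\omega)\in Y\}$ has measure at least $\tau/2$. Then $\nu(\Omega')\ge\tau/2$. By Lemmas 2(ii) and 4, all but at most $rp$ sites $v$ have the following property:

$(*)$ For each $\omega\in\Omega'$, the rectangle has a point $\xi^\omega$ with last component $\omega$ that contains exactly one edge, and this is a check edge of $H_v$.

The blocks of even sites are pairwise non-adjacent, so the support of an $s$-local inequality meets at most $s$ of them. Since $M>rp+s$, we can choose $v$ satisfying $(*)$ such that $H_v$ misses the support. The restriction of any $\xi^\omega$ to the support is then stable. This proves the first assertion.

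Now let $E(A)$ be diluted, and choose $v$ satisfying both $(*)$ and (D1). Then $f_A(\xi^\omega)\le2\Lambda$ for all $\omega\in\Omega'$. Let $\omega$ be uniform on $\Omega'$, and put $\bar\xi=\mathbb E\,\xi^\omega$. Since $A$ vanishes between different parts of the frame and is positive semidefinite on each,
$$f_A(\bar\xi)=\mathbb E f_A(\xi^\omega)-\mathbb E\|\xi^\omega-\bar\xi\|_A^2\le2\Lambda-\sum_i\mathbb E\|\omega_i-\mathbb E\,\omega_i\|_A^2.\tag{3}$$
No independence between the $\omega_i$ is needed here.

Call an index $i$ *bad* if some $S_i\in\mathcal S_i$ has $\Pr[\omega_i=S_i]<1/(2h)$. Suppose that there are $\beta>0$ bad indices. Fix such an $S_i$ for each, and let $Z$ count the bad indices with $\omega_i=S_i$. By Markov's inequality, $Z\le3\beta/(4h)$ on at least a third of $\Omega'$. On the whole of $\Omega$, however, $Z$ is a sum of independent indicators with mean at least $\beta/h$. Chernoff's bound gives
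$$\tau/6\le\exp(-\beta/(32h)).$$
By (2), $\beta\le8h^2\le t/2$.

Thus at least $t/2$ of the indices in (D2) are not bad. For each of them, with $\omega_i'$ an independent copy of $\omega_i$,
$$\mathbb E\|\omega_i-\mathbb E\,\omega_i\|_A^2=\tfrac12\,\mathbb E\|\omega_i-\omega_i'\|_A^2\ge\frac{\gamma}{4h^2}.$$
Substituting in (3) gives $f_A(\bar\xi)\le2\Lambda-t\gamma/(8h^2)\le0$. $\square$

**Proof of Proposition 1.** Suppose that there is a derivation with $L\le2^{r-2}$ lines. Start with $X_0\times Y_0=\mathcal X\times\mathcal Y$. For $i=1,\dots,L$, apply Lemma 5 to line $i$ and $X_{i-1}\times Y_{i-1}$, obtaining $X_i\times Y_i$ and sets $I_i(a)$. We show by induction that *no live rectangle in $X_{i-1}\times Y_{i-1}$ consists entirely of violators of line $i$.*

For axioms, this follows from Lemma 6. Otherwise, suppose that $X\times Y$ is such a rectangle, with assignment $\zeta$ on $I$. Apply Lemma 4 to $X$ and the set of tables occurring in $Y$, obtaining $a\in X$. Let $I'$ be the union of the sets $I_j(a)$ over the premises $j$ of line $i$. Then $|I'|\le r^2$. By Lemma 2(i) and the choice of $a$, there is a $(y,\omega)\in Y$ for which $g(a,y)$ is live on $I\cup I'$.

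This test point violates line $i$, and hence some premise $j$. It lies in $X_j\times Y_j$, so Lemma 5 gives a live rectangle of violators of line $j$ in $X_{j-1}\times Y_{j-1}$. This contradicts the induction hypothesis.

Finally, $X_{L-1}$ and $Y_{L-1}$ each have measure at least $1/2$. Since $q=2\kappa$, the set $X_{L-1}$ is spread with empty core. So $X_{L-1}\times Y_{L-1}$ is itself a live rectangle. All its points violate the last line, $e\cdot x\le K-1$, a contradiction. $\square$

## 5 Proofs of the Main Results

### 5.1 One more ellipsoid

We build a graph that contains $k+1$ overlapping copies of $H$. Many blocks of each copy will lie in the sets $W_i$ of the frame around each other copy. An ellipsoid that favours one copy is then diluted for all the others.

**A code.** Let $d=\lceil\log_2(k+1)\rceil$, and identify $0,\dots,2^d-1$ with $\mathbb F_2^d$. There is a linear map $\chi:\mathbb F_2^d\to\mathbb F_2^J$ with the following property:

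$(**)$ If $j\ne j'$, then at least $M/32$ even sites $v$ have $\chi(j)_\ell\ne\chi(j')_\ell$ for all $\ell\in\delta(v)$.

Indeed, for a random linear map and a fixed non-zero $j+j'$, these $M$ events are independent, and each has probability at least $1/16$. By Chernoff's bound, $(**)$ fails with probability at most $2^d\exp(-M/128)<1$.

**The graph.** Take a Boolean circuit of fan-in at most two and size $O((d+1)m)$ that, given the $d$ bits of $j$, computes $\chi(j)$ and tests whether $j\le k$. The graph $G$ is partitioned into cliques, again called cells, of three kinds.

1. *Circuit cells.* Each input bit has a cell with one vertex for each value. Each gate has a cell with one vertex for each correct assignment to its input and output wires. For the gate that outputs the result of the test, only the vertices with output "true" are kept.

2. *Copy cells.* For each site $v$ and each $\sigma\in\{0,1\}^{\delta(v)}$, there is a copy $H_{v,\sigma}$ of the block $H_v$. If $v$ and $v'$ share a link $\ell$ and $\sigma_\ell=\sigma'_\ell$, then $H_{v,\sigma}$ and $H_{v',\sigma'}$ are joined as in $H$. There are no other edges between copies. We call these vertices *ordinary*, and add one *off vertex* to each copy cell.

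3. *Control cells.* Each site $v$ has one control cell. If $v$ is odd, this cell has vertices $c_{v,\sigma}$, and $c_{v,\sigma}$ *opens* the cells of $H_{v,\sigma}$. If $v$ is even, it has vertices $c_{v,\sigma,Q}$, where $Q$ is a cell of $H_{v,\bar\sigma}$ and $\bar\sigma$ is the complement of $\sigma$. Such a vertex opens $Q$ and the cells of $H_{v,\sigma}$. A control vertex is adjacent to the off vertices of the cells that it opens, and to the ordinary vertices of all other copy cells at its site.

A control vertex with label $\sigma$ is regarded as giving the value $\sigma_\ell$ to the wire that carries $\chi(j)_\ell$, for each $\ell\in\delta(v)$. Any two circuit or control vertices that give different values to a wire are adjacent.

The number of vertices is $O(h^3)=O(s^{24}\ln^{24}s)$, which is at most $s^{25}$. Let $K$ be the number of cells. Write $\sigma(j,v)$ for the restriction of $\chi(j)$ to $\delta(v)$. The ordinary vertices of the blocks $H_{v,\sigma(j,v)}$ induce a copy $H^j$ of $H$.

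**The frames.** For $0\le j\le k$, define a frame around $H^j$ as follows. For an even site $v$, put $\sigma=\sigma(j,v)$. Let $W_v$ consist of the control vertices $c_{v,\sigma,Q}$ and all vertices of the cells of $H_{v,\bar\sigma}$. For each ordinary vertex $u$ of $H_{v,\bar\sigma}$, lying in cell $Q$ say, the family $\mathcal S_v$ has one member. It consists of $u$, $c_{v,\sigma,Q}$ and the off vertices of the other cells of $H_{v,\bar\sigma}$.

Let $W_0$ consist of the circuit vertices describing the computation on $j$, the vertices $c_{v,\sigma(j,v)}$ for odd $v$, and the off vertices of all copy cells that meet neither $H^j$ nor any $W_v$. Put $\mathcal S_0=\{W_0\}$.

This is a frame. The circuit and control vertices used agree on all wires, and each control vertex used opens the cells of $H^j$ at its site and no cell meeting $W_0$. Also, even sites share no links, and $\bar\sigma$ disagrees with $\chi(j)$ on every link at $v$. So $H_{v,\bar\sigma}$ has no edges to $H^j$ or to any other $W_{v'}$.

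A test point has one vertex in every cell, so the frame has value $K$. By Lemma 3, $\alpha(G)\ge K-1$.

**Proof of Theorem 3(a).** By Theorem 1, each of the $k+1$ inequalities
$$\sum_{u\in H^j}x_u\le\theta(H)\qquad(0\le j\le k)\tag{4}$$
is a Kelley cut. Branch on one vertex of each input cell. The tree has $2^{d+1}-1\le4k+1$ nodes.

Suppose that, at the leaf for input $j$, a point $x\ge0$ satisfies the clique inequalities and (4), and has $e\cdot x\ge K$. Then every cell has sum 1. By induction along the circuit, $x$ vanishes on every circuit vertex that disagrees with the computation on $j$. If $j>k$, this empties the cell of the test gate, which is impossible.

If $j\le k$, each control cell is supported on vertices with label $\sigma(j,v)$. These form a clique with the off vertex of any one cell of $H_{v,\sigma(j,v)}$, so that off vertex has value 0. Hence $\sum_{u\in H^j}x_u=N$, contradicting (4) and Lemma 3.

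So every leaf has a bound below $K$, and $\alpha(G)=K-1$.

Finally, a point in the theta body of the subgraph remaining at a leaf extends, by the fixed values, to a point of $\mathrm{TH}(G)$. It therefore satisfies all the inequalities just used. So an optimal ellipsoid of that subgraph also gives a bound below $K$. $\square$

**Proof of Theorem 3(b).** Fix an ellipsoid $E(A)$. Let $D(v,\sigma)$ be the largest value of $\|\mathbf 1_u-\mathbf 1_{u'}\|_A^2$ over ordinary vertices $u,u'$ in a common cell of $H_{v,\sigma}$.

Consider a check edge of this block, with ends $u=(v,b)$ and $w=(v,b,\eta)$. Choose $u'=(v,b')$ with $b'\ne b$, and $w'=(v,b,\eta')$ with $L_v(\eta')=0$. Such an $\eta'$ exists by Lemma 2(ii). The only edge between $\{u,u'\}$ and $\{w,w'\}$ is $uw$. By the Cauchy–Schwarz inequality,
$$A_{uw}=(\mathbf 1_u-\mathbf 1_{u'})^TA(\mathbf 1_w-\mathbf 1_{w'})\le D(v,\sigma).\tag{5}$$

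For $0\le j\le k$, let $\Lambda_j$ be the $\lceil M/100\rceil$-th smallest of the $M$ numbers $D(v,\sigma(j,v))$, for $v$ even. Let $j^*$ maximise $\Lambda_j$. We claim that $E(A)$ is diluted for the frame around $H^j$ whenever $j\ne j^*$, with $\Lambda=\gamma=\Lambda_j$ and $t=16h^2$.

Condition (D1) follows from (5), since $M/100>rp$.

For (D2), property $(**)$ gives at least $M/32$ even sites at which $\sigma(j^*,v)$ is the complement of $\sigma(j,v)$. At these sites, $W_v$ contains the block $H_{v,\sigma(j^*,v)}$. Fewer than $M/100$ of them have $D(v,\sigma(j^*,v))<\Lambda_{j^*}$. This leaves at least $M/50\ge16h^2$ sites where that block has two ordinary vertices $u,u'$ in one cell with
$$\|\mathbf 1_u-\mathbf 1_{u'}\|_A^2\ge\Lambda_{j^*}\ge\Lambda_j.$$
The corresponding members of $\mathcal S_v$ differ by exactly $\mathbf 1_u-\mathbf 1_{u'}$. This proves the claim.

Thus every ellipsoid is diluted for all but at most one of the $k+1$ frames. If $|\mathcal E|\le k$, there is a frame for which all members of $\mathcal E$ are diluted. Its value is $\alpha(G)+1$, so Proposition 1 and Lemma 1 complete the proof. $\square$

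### 5.2 Optimal ellipsoids

**Proof of Theorem 4.** Let $G$ be the disjoint union of $H$ and $t=100h^2N$ 5-holes. It has $O(h^5)$ vertices, which is at most $s^{41}$, and $\alpha(G)=N+2t-1$. Adding the Kelley cut $\sum_{u\in H}x_u\le\theta(H)$ to the inequalities $\sum_{u\in C}x_u\le2$ of these holes $C$ gives a bound below $N+2t$. This proves (a).

For (b), let $W_i$ be the $i$th hole, with its vertices numbered cyclically, and let $\mathcal S_i=\{\{1,3\},\{1,4\}\}$. This is a frame of value $\alpha(G)+1$.

Let $E(A)$ be optimal. Since $A$ is block diagonal, (1) is a sum of terms for $H$ and for the holes, and each diagonal block of $A$ minimises its own term. Evaluating the term for $H$ at $x=\frac12\mathbf 1_u$ gives $\frac12+\frac14A_{uu}\le\theta(H)$. By positive semidefiniteness, all entries of $A$ within $H$ are at most $\Lambda=4N$.

For a 5-hole, the unique optimal matrix has 1 on the diagonal and $(\sqrt5-1)/2$ on the edges [8, Example 3]. So the two members of $\mathcal S_i$ are at squared distance $\gamma=3-\sqrt5>3/4$, and
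$$t\gamma>75h^2N\ge16h^2\Lambda.$$
Every optimal ellipsoid is therefore diluted, and Proposition 1 and Lemma 1 apply. $\square$

## 6 Concluding Remarks

One ellipsoid captures the SDP bound at the root, but an algorithm may need a separate ellipsoid for each of many subproblems. On our graphs, the cuts and branching of Definition 1 cannot make up for a single missing ellipsoid in a proof of size $2^s$.

Three limitations deserve mention.

- The graphs are artificial and the exponents are small. We make no claim about benchmark instances, and have not tried to optimise the exponents.
- The lower bounds concern proofs of optimality. On the graphs of Theorem 3, clique inequalities alone give the bound $\alpha(G)+1$. We do not know whether a similar hierarchy holds for certifying $\alpha(G)$ within a constant factor.
- The argument uses the fact that admissible matrices vanish on non-adjacent pairs. It does not cover ellipsoids obtained from strengthened SDPs, which are also proposed in [8].
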